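# WHEN FINITELY MANY LINEAR PROJECTIONS REPRESENT ALL CONTINUOUS FUNCTIONS ON A MANIFOLD

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact subset of a $d$-dimensional $C^2$ submanifold of $\mathbb R^N$. We prove that there are finitely many linear maps $A_i:\mathbb R^N\to\mathbb R^d$ such that every continuous function on $X$ is exactly a sum $\sum g_i(A_ix)$ with continuous $g_i$. The only exception occurs when $d=1$ and $X$ contains an ellipse. If $X$ contains no $d$-dimensional ellipsoid, $s\ne d$, and the manifold is smooth enough, the maps can be chosen so that the $g_i$ of a $C^s$ target are $C^s$ and depend linearly on it. In particular, every $C^2$ target on a regular $C^2$ arc has an integral representation by hidden units with finitely many fixed weight vectors.

## 1. Introduction

Zaremba and Porada (1994) sought exact representations of a target function by a network with one hidden layer, in a form regular enough to be discretized. They set aside the superposition theorem of Kolmogorov (1957) as unsuitable for learning. Instead they exploited the fact that their inputs lie on a curve, and solved the problem for arcs which keep leaving the convex hull of their past.

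This suggests a general question. If the inputs lie on a $d$-dimensional manifold, can every target be split exactly into finitely many functions of $d$ fixed linear features, with no loss of smoothness? For $d=1$ this asks for Kolmogorov's theorem with linear inner functions. For any $d$, a positive answer reduces approximation on the manifold to approximation on a cube, without adding a layer. The difficulty is that a term $g(Ax)$ cannot be localized, since it takes the same value on every sheet of the manifold over the point $Ax$. The usual constructions separate the sheets by cutoff functions and pay for this with depth (Shaham *et al.*, 2018; Schmidt-Hieber, 2019).

Finding the sets on which all continuous functions are sums of ridge functions is a classical problem (Pinkus, 2015; Ismailov, 2020). Sternfeld (1978) gave a duality criterion for a given family of inner maps. In our setting it is the total variation inequality

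$$\|\mu\|\le C\sum_{i=1}^m\|(A_i)_*\mu\|\qquad\text{for all signed measures }\mu\text{ on }X. \tag{1}$$

The closest positive results known to us concern the weaker property that the projections determine $\mu$. Jaming and Kellay (2018) proved it for absolutely continuous measures on several classes of plane curves, and Gröchenig and Jaming (2020) for all measures on quadrics. Uniqueness for all measures means only that the sums $\sum g_i(A_ix)$ are dense. On an ellipse two directions give density, but no finite number gives exact representation.

We show that the ellipse is the only obstruction to exact representation of continuous functions, in every dimension and codimension. We also obtain representations which preserve smoothness, under the restrictions stated in Theorem 1.

The proof retains the idea of Zaremba and Porada of working at a supporting hyperplane. Here the hyperplane supports the set on which the construction has not yet succeeded. The maps which exchange the ends of parallel chords go back to John (1941) and are the main tool in the two papers on uniqueness. Lemma 2 is a form of the characterization of quadrics by the Joachimsthal integral (cf. Arnold and Tabachnikov, 2021). The two-norm estimates follow the pattern of Lasota and Yorke (1973). For ellipsoids we use the spectral gap behind the solution of the Banach–Ruziewicz problem.

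## 2. Network Architecture

Let $1\le d<N$, let $s\ge0$ be real, and put $k=\max(2,\lceil s\rceil)$. Throughout, $M\subset\mathbb R^N$ is an embedded $d$-dimensional $C^k$ submanifold without boundary, and the input set $X\subset M$ is compact. The manifold need not be closed or connected. Regular arcs and compact manifolds with boundary are included, after a slight prolongation. An *ellipsoid* is the image of the sphere $\mathbb S^d$ under an injective affine map $\mathbb R^{d+1}\to\mathbb R^N$.

For integer $s$, the space $C^s$ consists of the functions with bounded continuous derivatives up to order $s$. For other $s$ it is the usual Hölder space. Its norm is $\|\cdot\|_s$, so that $\|\cdot\|_0$ is the supremum norm. Targets are written as functions on $\mathbb R^N$. For $s=0$ this covers all continuous functions on $X$, by Tietze's theorem.

The first layer of connections computes $m$ blocks $A_ix\in\mathbb R^d$ of linear features, which do not depend on the target. We seek *outer functions* $g_i$ such that

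$$f(x)=\sum_{i=1}^m g_i(A_ix),\qquad x\in X. \tag{2}$$

## 3. Exact Representation of the Target Function

**Theorem 1.** *Assume one of the following:*

*(a) $X$ contains no ellipsoid, and $s\ne d$;*

*(b) $d\ge2$, and $s$ is zero or is not an integer.*

*Then there are linear maps $A_1,\dots,A_m:\mathbb R^N\to\mathbb R^d$ and a constant $C$ such that every $f\in C^s(\mathbb R^N)$ has a representation (2) with $g_i\in C^s(\mathbb R^d)$ and $\|g_i\|_s\le C\|f\|_s$. In case (a) the $g_i$ can be chosen to depend linearly on $f$.*

For continuous targets this is sharp in three respects.

**Theorem 2.** *Let $A_1,\dots,A_m:\mathbb R^N\to\mathbb R^d$ be arbitrary linear maps.*

*(i) If $d=1$ and $X$ contains an ellipse, then for every $s\geq 0$ some $f\in C^s$ has no representation (2) with $g_i\in C^s$.*

*(ii) If $X$ contains an ellipsoid, then (2) cannot be solved by bounded linear maps $f\mapsto g_i$ from $C^0(\mathbb R^N)$ to $C^0(\mathbb R^d)$.*

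*(iii) If $X$ has an interior point in $M$ and all the $A_i$ have rank less than $d$, then some continuous $f$ has no representation (2) with continuous $g_i$.*

Part (i) is an elementary small-divisor argument, and (iii) is in the spirit of Vitushkin and Henkin (1967). We include them to complete the classification. For ovals the number of terms can also be determined.

**Theorem 3.** *Let $X$ be a closed strictly convex $C^2$ plane curve other than an ellipse. Three directions suffice in (2) for all continuous targets, with continuous $g_i$ depending linearly on $f$. Two directions never suffice.*

Before the proofs we note three consequences of Theorem 1.

*Integral representations.* Let $X$ be any regular $C^2$ arc without self-intersections, convexly separable or not. Take $s=2$, write $A_ix=w_i\cdot x$, and cut off the $g_i$ so that they are supported inside a fixed interval $[-b,b]$. Taylor's formula gives

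$$f(x)=\sum_{i=1}^m\int_{-b}^{b}(w_i\cdot x-t)_+\,g_i''(t)\,dt,\qquad x\in X.$$

The continuum of hidden units consists of $m$ segments, and the weight density is continuous and linear in $f$. Piecewise linear interpolation of the $g_i$ on a uniform grid gives $m(n+1)$ fixed hidden units and uniform error at most $Cn^{-2}\|f\|_2$.

*Transfer of approximation rates.* Assume (a) or (b), and fix any activation function and depth. Suppose that networks with $n$ hidden units approximate every $g\in C^s(\mathbb R^d)$ on $[-1,1]^d$ within $\varepsilon_n\|g\|_s$. Rescale the $A_i$ so that they map $X$ into this cube. Then networks of the same depth with $mn$ hidden units approximate every $f$ on $X$ within $C\varepsilon_n\|f\|_s$.

*Measures.* Integrating (2) against $\mu$, with $s=0$, proves (1) for suitable $A_i$, unless $d=1$ and $X$ contains an ellipse.

## 4. Local Displacement of the Target Function

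In Sections 4–6 we assume $s\ne d$, which holds in both cases of Theorem 1.

Fix a relatively compact open set $M_0\subset M$ containing $X$, and $\chi\in C_c^k(M_0)$ equal to $1$ near $X$. Neighbourhoods in $M$ are taken inside $M_0$. Let $E$ be the Banach space of $C^s$ functions on $M$ which vanish outside $M_0$, normed by means of finitely many charts. Put $\|f\|_*=\|f\|_0$ if $s>0$, and $\|f\|_*=0$ if $s=0$.

A bounded linear operator $R$ on $E$ is *exact* if $Rf=\sum_i(L_if)\circ A_i$ on $X$, for finitely many linear maps $A_i$ and bounded linear operators $L_i:E\to C^s(\mathbb R^d)$. An operator $B$ is *absorbable* if for every $\varepsilon>0$ there is an exact $R$ with

$$\|Bf-Rf\|_s\le\varepsilon\|f\|_s+C_\varepsilon\|f\|_*. \tag{3}$$

Absorbable operators form a vector space. They remain absorbable after composition on the right with an operator bounded in both $\|\cdot\|_s$ and $\|\cdot\|_0$. To prove that $B$ is absorbable, it suffices to have (3) with absorbable $R$. We write $Bf\approx B'f$ if $B-B'$ is absorbable.

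A point is *settled* if it has a neighbourhood $V$ such that $\varphi f\approx0$ for all $\varphi\in C_c^k(V)$. The settled points form an open set $G$ containing $M_0\setminus X$. Hence $Y=M_0\setminus G$ is a compact subset of $X$.

A $C^k$ diffeomorphism $\psi:V\to V'$ between open subsets of $M_0$ is a *move of sign* $\epsilon=\pm1$ if

$$\varphi f\approx\epsilon\,(\varphi f)\circ\psi^{-1}\qquad\text{for all }\varphi\in C^k_c(V),$$

where the right side is extended by zero.

Partitions of unity show that both notions are local. Thus $\varphi f\approx 0$ for all $\varphi\in C_c^k(G)$, and we may speak of germs of moves. By the composition rule, inverses and composites of moves are moves, with signs multiplying, and moves take settled points to settled points.

Let $\Gamma_x\subset GL(T_xM)$ be the closure of the group of derivatives at $x$ of the moves fixing $x$.

**Lemma 1.** *Let $x\in Y$. Suppose that $\Gamma_x$ contains the orthogonal group of some inner product, and that every point near $x$ is the image of $x$ under a move. Then every move $\psi$ fixing $x$ satisfies $|\det D\psi(x)|=1$.*

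*Proof.* Work in a chart in which $x=0$ and the inner product is standard. Suppose that some element of $\Gamma_x$ has determinant of modulus $\lambda\ne1$. We may assume $\lambda<1$. The singular value decomposition gives a positive diagonal matrix in $\Gamma_x$ with determinant $\lambda$. The product of its conjugates under the cyclic permutations of the coordinates is $\lambda I$. Hence $\lambda I\in\Gamma_x$.

Choose $\alpha>0$ with $\alpha(d+s)<|d-s|$. There are a move $\theta$ fixing $0$ and a ball $V$ centred at $0$ on which

$$\lambda^{1+\alpha}|u-u'|\le|\theta u-\theta u'|\le\lambda^{1-\alpha}|u-u'|.$$

Each $b$ near $0$ equals $\psi_b(0)$ for a move $\psi_b$ which is $\Lambda$-bi-Lipschitz on the ball of radius $1/\Lambda$, for some integer $\Lambda$. By Baire's theorem, one $\Lambda$ serves for a set of points $b$ dense in some ball $U$. We use only these $b$, and shrink $V$ to radius at most $1/\Lambda$.

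Put $\delta=\lambda^j$ and $\Psi_b=\psi_b\circ\theta^j$, with $j$ large. The set $\Psi_b(V)$ lies between the balls about $b$ of radii $c\delta^{1+\alpha}$ and $C\delta^{1-\alpha}$. Also $|D\Psi_b|\le C\delta^{1-\alpha}$ and $|D\Psi_b^{-1}|\le C\delta^{-1-\alpha}$.

Let $[h]_s$ be the top-order seminorm in the chart: $\sup|D^sh|$ for integer $s$, and the Hölder constant of $D^{\lfloor s\rfloor}h$ otherwise. If $\Phi$ is a $C^k$ diffeomorphism with $|D\Phi|\le L$, and $\varphi\in C^k_c$ is supported in its range, then

$$[(\varphi f)\circ\Phi]_s\le CL^s\|\varphi\|_0\|f\|_s+C_{\varphi,\Phi}\|f\|_*. \tag{4}$$

This is clear for $s=0$. For $s>0$, the principal term in the product and chain rules gives the first summand. The other terms, and the Hölder quotients at distances bounded below, are $O(\|f\|_{\lceil s\rceil-1})$. They are handled by the interpolation inequality $\|f\|_{\lceil s\rceil-1}\le\varepsilon\|f\|_s+C_\varepsilon\|f\|_0$.

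For functions supported in a fixed compact part of the chart, $\|h\|_s\le C([h]_s+\|h\|_*)$. The seminorm of a sum with disjoint supports is at most twice the largest seminorm of a term.

*Suppose $s<d$.* Choose $J\ge c\delta^{-d(1-\alpha)}$ points $b$ for which the sets $\Psi_b(V)$ are disjoint. For $\varphi\in C_c^k(V)$ we have

$$\varphi f\approx\frac1J\sum_b\pm(\varphi f)\circ\Psi_b^{-1}.$$

By (4), the right side has norm at most $C\delta^{\,d-s-\alpha(d+s)}\|f\|_s+C_\delta\|f\|_*$. Letting $\delta\to0$ shows that $x$ is settled.

*Suppose $s>d$.* Let $\varphi\in C_c^k(U)$. Cover its support by $J\le C\delta^{-d(1+\alpha)}$ sets $\Psi_b(V)$, with a subordinate partition of unity $(\varphi_b)$. Then

$$\varphi f\approx\sum_b\pm(\varphi_b\varphi f)\circ\Psi_b.$$

The right side has norm at most $C\delta^{\,s-d-\alpha(d+s)}\|f\|_s+C_\delta\|f\|_*$. So the points of $U$ are settled, and therefore so is $x$.

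Both cases contradict $x\in Y$. ■

## 5. Geometrical Method for Exact Representations

We now show that $Y$ consists of whole ellipsoids. The first lemma turns preservation of volume into an algebraic equation.

**Lemma 2.** *Let $U,U'\subset M$ be disjoint nonempty open sets, with $U'$ connected and not contained in an affine $d$-plane. Let $\tau$ assign a nonzero tangent $d$-vector to each point of $U\cup U'$. Suppose that for all $x\in U$ and $x'\in U'$ the relation*

$$A\tau(x)=-A\tau(x')\ne0 \tag{5}$$

*holds for a nonempty relatively open set of linear maps $A:\mathbb R^N\to\mathbb R^d$ with $Ax=Ax'$. Then $U\cup U'$ lies in an affine $(d+1)$-plane $\Pi$. If $x_0,\dots,x_{d+1}\in U'$ are affinely independent, with barycentric coordinates $\lambda_j$ on $\Pi$, then the polynomial*

$$q^*(x)=\sum_j\lambda_j(x)\,\tau(x_j)\wedge(x-x_j) \tag{6}$$

*vanishes on $U$.*

Here $A$ acts on $d$-vectors in the usual way, and the $(d+1)$-vectors of $\Pi$ are identified with scalars.

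*Proof.* The equality in (5) is polynomial in $A$, so it holds for all $A$ annihilating $x-x'$. Thus $\tau(x)+\tau(x')$ has zero image in $\Lambda^d(\mathbb R^N/\mathbb R(x-x'))$, while $\tau(x)$ does not. Equivalently,

$$\tau(x)\wedge(x-x')=-\tau(x')\wedge(x-x')\ne0.$$

In particular $T_{x'}M\subset T_xM+\mathbb R(x'-x)$.

Fix $x$, and let $y(x')\neq 0$ be the class of $x'-x$ modulo $T_xM$. The derivative of $y$ takes values in $\mathbb Ry$, so this line is constant on $U'$. Hence $U'$ lies in a $(d+1)$-plane through $x$. This plane must be the affine hull of $U'$, and so it does not depend on $x$. Finally,
$$q^*(x)=-\tau(x)\wedge\sum_j\lambda_j(x)(x-x_j)=0. \qquad ■$$

A *convex quadric* $Q$ is the component through the origin of the zero set of

$$q(u,z)=|u|^2+\kappa z^2-2z, \tag{7}$$

in some affine coordinates $(u,z)\in\mathbb R^d\times\mathbb R$ on a $(d+1)$-plane $\Pi$. It is an ellipsoid, a paraboloid, or one sheet of a hyperboloid. The quadratic part $q_2$ of $q$ induces on $Q$ the standard spherical, Euclidean or hyperbolic metric. We use the following facts about these models.

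- The isometries act transitively on orthonormal frames. They are restrictions of affine maps of determinant $\pm1$ preserving $q$.
- Consequently, the oriented unit tangent $d$-vector satisfies $\tau(x)\wedge v=c\,dq_x(v)$ for $v$ parallel to $\Pi$, with a constant $c\ne0$.
- If $q_2(v)>0$, then $\sigma_v(x)=x-\dfrac{dq_x(v)}{q_2(v)}\,v$ is an isometric reflection of $Q$. Every chord $v=x-x'$ has $q_2(v)>0$, and $\sigma_v$ exchanges its ends.

Call $y\in Y$ *round* if it has a neighbourhood in $M$ which is an open subset of a convex quadric, and in which, for all distinct $x,x'$, the germ of $\sigma_{x-x'}$ at $x$ is a move of sign $-1$. Such a neighbourhood lies in $Y$ and consists of round points. So the set $\Omega$ of round points is open in $M$, and $S=Y\setminus\Omega$ is compact.

By analyticity, each component $W$ of $\Omega$ is an open subset of a single convex quadric $Q$. It has two further properties.

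**(R1)** *Every germ of an isometry of $Q$ taking a point of $W$ to a point of $W$ is a move. Its sign is $+1$ if it preserves orientation and $-1$ otherwise.*

Indeed, take nearby distinct points $x,x_1,x_2$ on a geodesic. The product of the three reflections sending $x\to x_1\to x_2\to x$ is the reflection which fixes $x$ and reverses that geodesic. These reflections generate the stabilizer of $x$. Any two points of $W$ are joined by a chain of reflections between nearby points, and (R1) follows.

**(R2)** *Every move between open subsets of $W$ preserves the Riemannian volume.*

To see this at a given point, compose the move with an isometry so that it fixes the point, and apply Lemma 1.

Our aim is to prove that $S$ is empty. We first choose a supporting hyperplane.

**Lemma 3.** *If $S\ne\emptyset$, there are $p\in S$ and a vector $w$ with $w\cdot(x-p)<0$ on $S\setminus\{p\}$, such that one of the following holds:*

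*(T) $w$ is not orthogonal to $T_pM$;*

*(C) $S$ contains a neighbourhood of $p$ in $M$, and $w\cdot x$ has a nondegenerate local maximum on $M$ at $p$.*

*Proof.* If $p$ is a point of $S$ farthest from a point $c\notin S$, the inequality holds with $w=p-c$. Suppose that (T) never occurs in this way. Then every such farthest point is critical for $\rho_c(x)=|x-c|^2$ on $M$.

Take one pair $p,c$, and push $c$ away from $p$ along their line. Then $p$ becomes the only farthest point. Except for finitely many positions of $c$, it is also a nondegenerate critical point.

For $c'$ near $c$, the function $\rho_{c'}$ has exactly one critical point in a fixed neighbourhood of $p$. The points of $S$ farthest from $c'$ lie in this neighbourhood, so that critical point belongs to $S$. Every $x\in M$ near $p$ is critical for some $c'$ near $c$: add to $c$ the orthogonal projection of $x-c$ on $T_xM$. Hence $S$ contains a neighbourhood of $p$.

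It follows that $\rho_c$ has a local maximum on $M$ at $p$. The identity $2w\cdot(x-p)=\rho_c(x)-\rho_c(p)-|x-p|^2$ now gives (C). ■

Fix such $p$ and $w$, and put $H=\{x:w\cdot(x-p)\ge0\}$. Let $A_0:\mathbb R^N\to\mathbb R^d$ be linear with $\ker A_0\perp w$. Put $F=p+\ker A_0$, and suppose that $p$ is isolated in $F\cap M$.

The set $(F\cap Y)\setminus\{p\}$ is a compact subset of $\Omega$. So only finitely many components $W$ of $\Omega$ meet $F$, and each $F\cap W$ is compact. Call such a component *attached* if its quadric passes through $p$. Let $Z$ consist of $p$ and the points of $F$ in attached components. The next lemma shows that the rest of the fibre can be ignored.

**Lemma 4.** *(i) If $W$ meets $F$ and has quadric $Q\subset\Pi$, then $(Q\cap H)\setminus\{p\}\subset W$, and $q_2(v)>0$ for all nonzero $v\perp w$ parallel to $\Pi$. If $W$ is attached, then $p\in\overline W$.*

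*(ii) For every sufficiently small open neighbourhood $O$ of $Z$ in $M$, there are a ball $D$ about $A_0p$ and a neighbourhood of $A_0$ with the following property. Let $A$ lie in this neighbourhood. Let $g=Lf$ be supported in $D$, where $L:E\to C^s(\mathbb R^d)$ is linear and bounded in both $\|\cdot\|_s$ and $\|\cdot\|_0$. Then $1_O\cdot(g\circ A)\approx0$.*

*Proof.* (i) Take $y\in F\cap W$, and let $K$ be its component in $(Q\cap H)\setminus\{p\}$. A limit point of $W$ in $H\setminus\{p\}$ lies in $Y\setminus S=\Omega$, and hence in $W$. So $K\cap W$ is open and closed in $K$. Therefore $K\subset W$, and $K$ is bounded.

If $w\cdot x$ is constant on $\Pi$, then $K$ is a bounded component of $Q\setminus\{p\}$. So $Q$ is an ellipsoid, and the claims follow.

Otherwise, $w\cdot x$ attains its maximum over $\overline K\subset K\cup\{p\}$ at a point of $K$, since $w\cdot y=w\cdot p$. As $Q\cap H$ is locally connected, this is a local maximum on $Q$. Move it to the origin of (7) by an isometry. Then $w\cdot x=-az+\text{const}$ on $\Pi$, with $a>0$. This proves the claim about $q_2$. It also shows that $Q\cap H=Q\cap\{z\le t\}$ is a closed geodesic ball, and that $z(p)=t$ if $p\in Q$. Removing $p$ leaves this ball connected, so what remains is $K$. If $p\in Q$, then $p\in\overline K$.

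(ii) The set $F\cap\operatorname{supp}\chi$ is the disjoint union of $Z$, the sets $F\cap W$ for unattached $W$, and a compact subset of $G$. Choose disjoint neighbourhoods $O$, $O_W\subset W$ and $O_G\subset G$ of these compact sets, with $\chi=1$ on $O$.

If $D$ is small and $A$ is near $A_0$, the function $\chi\cdot(g\circ A)$ is supported as close to $F\cap\operatorname{supp}\chi$ as we wish. It is given by an exact operator, and its part in $O_G$ is absorbable. It remains to treat the part $h$ in each $O_W$.

By (i), $F\cap W=F\cap Q$. This set is invariant under $\sigma_{v}$ for every unit vector $v\in\ker A_0$ parallel to $\Pi$. Since $\dim\Pi=d+1$, the kernel of $A$ also contains a unit vector $v$ parallel to $\Pi$, and its distance from $\ker A_0$ tends to zero as $A\to A_0$. By compactness, for $A$ near $A_0$ and $D$ small, $q_2(v)>0$ and $\sigma_v$ maps a fixed neighbourhood of $\operatorname{supp}h$ into $O_W$.

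Since $A\sigma_v=A$, the function $h$, regarded as a function on $Q$, is invariant under $\sigma_v$. Property (R1) gives $h\approx-h\circ\sigma_v=-h$. Hence $h\approx0$. ■

**Proposition 1.** *The set $Y$ is a finite union of ellipsoids, each open and closed in $M$. Their isometries are moves, with the signs given in (R1).*

*Proof.* Suppose that $S\ne\emptyset$, and take $p,w$ from Lemma 3. We show that $p$ is settled or round, contrary to $p\in S$.

*Case (T).* Since $T_pM+w^\perp=\mathbb R^N$, we can choose $A_0$ whose kernel lies in $w^\perp$ and is complementary to $T_pM$. Then $A_0$ is a chart near $p$. If there is no attached component, Lemma 4(ii) with $g=(\varphi f)\circ(A_0|_O)^{-1}$ shows that $p$ is settled.

Let $W$ be attached, with quadric $Q\subset\Pi$. It is open in both $M$ and $Q$ and accumulates at $p$, so $T_pQ=T_pM$. In a suitable small neighbourhood of $p$, the part of $M$ where $w\cdot(x-p)>0$ is connected. It misses $S$, and it meets $W$ by Lemma 4(i). Hence it lies in $W$, and there is only one attached component.

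The vectors of $\ker A_0$ parallel to $\Pi$ form a line $\mathbb Rv$. Thus $Z=\{p,y\}$ with $y=\sigma_vp\in W$, and $A_0$ is also a chart near $y$. For $A$ near $A_0$, the equation $A\psi_A=A$ defines a diffeomorphism $\psi_A$ from a fixed neighbourhood of $p$ to a neighbourhood of $y$. Apply Lemma 4(ii) to the function $g$ for which $g\circ A=\varphi f$ near $p$. It gives

$$\varphi f+(\varphi f)\circ\psi_A^{-1}\approx0, \tag{8}$$

so $\psi_A$ is a move of sign $-1$.

The move $\psi_A\psi_{A_0}^{-1}$ preserves volume by (R2), and orientation by continuity in $A$. Let $\tau$ be the oriented unit $d$-vector of $Q$ near $y$. There is therefore a field $\tau$ near $p$, independent of $A$, with $D\psi_A\,\tau(x)=-\tau(\psi_Ax)$.

For $x$ near $p$ and $x'$ near $y$, the maps $A$ near $A_0$ with $Ax=Ax'$ form a nonempty relatively open set. They satisfy $\psi_Ax=x'$, and hence (5). So Lemma 2 applies. Since $q$ is quadratic and $q(x_j)=0$,

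$$dq_{x_j}(x-x_j)=2q(x)-dq_x(x-x_j).$$

Substitution in (6) gives $q^*=2cq$. Hence $M$ coincides with $Q$ near $p$, and $\psi_{A_0}=\sigma_v$. Every reflection germ between points near $p$ is conjugate, by this move, to a reflection germ in $W$. So it is a move of sign $-1$, and $p$ is round.

*Case (C).* Choose linear coordinates $(u,z,\zeta)\in\mathbb R^d\times\mathbb R\times\mathbb R^{N-d-1}$ centred at $p$, with $z=w\cdot(x-p)$, in which $M$ is locally a graph

$$z=z(u)=-\tfrac12|u|^2+o(|u|^2),\qquad \zeta=\zeta(u).$$

For a unit vector $e\in\mathbb R^d$ and a real $t$, define

$$A_{e,t}(u,z,\zeta)=u-(e\cdot u)e+(z-t\,e\cdot u)e.$$

Lemma 4 applies to each $A_0=A_{e,0}$. There are no attached components, because $p$ is interior to $S$.

For $A$ near $A_{e,0}$, the number $e\cdot u$ and the component of $Ax$ orthogonal to $e$ form a chart near $p$. In this chart $e\cdot Ax$ is strictly concave in the first coordinate. So each fibre of $A$ has at most two points in a fixed neighbourhood of $p$. If it has two, then $A|_M$ is a local diffeomorphism at both, with opposite orientations.

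By Lemma 4(ii) and compactness of the set of vectors $e$, there are a small coordinate ball $V\subset S$ about $p$ and an open set $\mathcal A$ containing all the $A_{e,0}$ with the following property. If $A\in\mathcal A$, and $x,x'\in V$ are distinct with $Ax=Ax'$, then the germ $\psi_A$ from $x$ to $x'$ defined by $A\psi_A=A$ reverses orientation and satisfies (8).

Any two distinct points $x,x'\in V$ are joined in this way if $V$ is small. Write $u'-u=\ell e$ and take $A=A_{e,t}$ with $t=(z(u')-z(u))/\ell$. Then $\psi_A(u)=u+\ell(u)e$, where $z(u+\ell e)-z(u)=t\ell$. Differentiation gives

$$D\psi_A=I-\frac{e\otimes\big(\nabla z(u')-\nabla z(u)\big)}{\partial_ez(u')-t}.$$

Let $u,u'\to u_0$ with $\pm e$ fixed, and put $B=D^2z(u_0)$. This matrix tends to $I-2\,e\otimes Be/(e\cdot Be)$, which is the reflection along $e$ for the inner product $-B$.

Compose the three moves $u_0\to u_0+\ell e\to u_0+2\ell e\to u_0$ and let $\ell\to0$. We find that, at every $x\in V$, the group $\Gamma_x$ contains all these reflections, and hence an orthogonal group. By Lemma 1, every move fixing a point of $V$ has determinant $\pm1$ there.

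Transport a nonzero tangent $d$-vector from $p$ to the points of $V$ by moves, and give each image the positive orientation. The resulting field $\tau$ does not depend on the moves used, and every $\psi_A$ takes $\tau$ to $-\tau$. So (5) holds for all $A\in\mathcal A$ and distinct $x,x'\in V$ with $Ax=Ax'$. Apply Lemma 2 to disjoint coordinate balls $U\ni p$ and $U'$ in $V$. Neither lies in a $d$-plane, since $z(u)$ is strictly concave. For the same reason, $(u,z)$ are affine coordinates on the resulting plane $\Pi$.

In these coordinates $\tau(x_j)\wedge(x-x_j)$ is a positive multiple of

$$z-z(u_j)-\nabla z(u_j)\cdot(u-u_j).$$

This affine function vanishes at $x_j$ and is negative at the other $x_i$. So $q^*$ is negative at the barycentre of the $x_j$, and is a nonzero polynomial of degree at most two.

Since $U$ spans $\Pi$, the differential $dq^*$ is nonzero at some point of $U$. There the quadratic part of $q^*$ is definite on the tangent space, because $D^2z$ is definite. Completing the square brings $\pm q^*$ to the form (7). Thus the connected set $U$ lies in a convex quadric. For $x,x'\in U$, the move $\psi_{A_{e,t}}$ displaces points parallel to $x-x'$, so it is the germ of $\sigma_{x-x'}$. Hence $p$ is round.

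We have proved that $Y=\Omega$. This set is compact and open in $M$, so it has finitely many components. Each is compact and open in its quadric, and is therefore a whole ellipsoid. ■

## 6. Construction of the Outer Functions

The weak term in (3) is removed by polynomials.

**Lemma 5.** *There is a constant $C_0$ such that, for every $\eta>0$, some exact operator $P$ satisfies $\|Pf\|_s\le C_0\|f\|_s$ and $\|f-Pf\|_*\le\eta\|f\|_s$.*

*Proof.* For $s=0$ take $P=0$. Let $s>0$. Graph charts and a partition of unity give a bounded linear extension $f\mapsto\tilde f\in C^s(\mathbb R^N)$, with support in a fixed ball. Convolution with a narrow Gaussian does not increase $\|\tilde f\|_s$, and changes $\tilde f$ uniformly by at most $\eta'\|f\|_s$, with $\eta'$ as small as we wish.

Replace the Gaussian by a Taylor polynomial of high degree. On a fixed ball this changes the convolution by at most $\eta'\|f\|_s$ in the $C^s$ norm. The result $\pi_f$ is a polynomial of bounded degree, linear in $f$. Such polynomials are spanned by powers of finitely many linear forms. Hence $Pf=\chi\pi_f+(1-\chi)f$ is exact, and it has the required bounds. ■

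*Proof of Theorem 1(a).* By Proposition 1, $Y$ is empty. So $\chi f\approx0$. As $(1-\chi)f$ vanishes on $X$, the identity operator is absorbable. Take $R$ from (3) with $B=I$, and put $R'=P+R(I-P)$. This operator is exact, and

$$\|f-R'f\|_s\le\big(\varepsilon(1+C_0)+C_\varepsilon\eta\big)\|f\|_s.$$

Choose $\varepsilon$, and then $\eta$, so that the factor is at most $1/2$. Then $R'$ is invertible, and $I=R'\circ(R')^{-1}$ is exact. Apply this to $\chi\cdot f|_M$, where $f$ is the given target. ■

For ellipsoids we use two published results. Integrals over $\mathbb S^d$ are taken with respect to the invariant probability measure.

First, for $d\ge2$ there are rotations $\gamma_1,\dots,\gamma_l$ and a constant $C$ such that

$$\Big\|u-\int u\Big\|_{L^2}^2\le C\sum_{i=1}^l\|u-u\circ\gamma_i\|_{L^2}^2,\qquad u\in L^2(\mathbb S^d). \tag{9}$$

This is due to Margulis (1980) and Sullivan (1981) for $d\ge4$, and to Drinfeld (1984) for $d=2,3$; see also Lubotzky (1994).

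Second, there are convolution operators $K_j$, $j\ge0$, on $\mathbb S^d$ which commute with rotations and are uniformly bounded on $L^\infty$. They preserve means, reproduce polynomials of degree at most $2^j$, and take values in polynomials of degree at most $2^{j+1}$. For noninteger $s>0$, the norm $\|h\|_s$ is equivalent to $\|h\|_0+\sup_{n\ge1} n^sE_n(h)$, where $E_n(h)$ is the error of best uniform approximation by polynomials of degree at most $n$ (Ragozin, 1971; Dai and Xu, 2013).

**Lemma 6.** *Assume (b), and let $\gamma_0$ be a reflection. Every $h\in C^s(\mathbb S^d)$ can be written as*

$$h=\sum_{i=0}^l\big(h_i-(\det\gamma_i)\,h_i\circ\gamma_i^{-1}\big),$$

*with $\|h_i\|_s\le C\|h\|_s$ and $\|h_i\|_*\le C(\|h\|_*\|h\|_s)^{1/2}$.*

*Proof.* Take $h_0=\frac12\int h$. It remains to treat $h$ of mean zero, using rotations only.

Apply (9) to the indicator of $\{u>t\}$ and integrate in $t$. This gives

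$$\Big\|u-\int u\Big\|_{L^1}\le\iint|u(x)-u(y)|\,dx\,dy\le 2C\sum_{i=1}^l\|u-u\circ\gamma_i\|_{L^1}.$$

By the Hahn–Banach theorem, every bounded $h$ of mean zero therefore equals $\sum_{i=1}^l(h_i-h_i\circ\gamma_i^{-1})$ almost everywhere, with $\|h_i\|_{L^\infty}\le C\|h\|_{L^\infty}$. If $h$ is a polynomial of degree at most $2^j$, apply $K_j$ to this identity. The $h_i$ become polynomials of degree at most $2^{j+1}$, with a bound of the same form.

For $s=0$, write $h$ as a series of polynomials of mean zero whose norms have sum at most $C\|h\|_0$, and add the solutions.

For $s>0$, use the blocks $K_0h$ and $K_jh-K_{j-1}h$. Their supremum norms are at most $C\min(\|h\|_0,2^{-js}\|h\|_s)$. The sums $h_i$ of the corresponding solutions satisfy $E_n(h_i)\le Cn^{-s}\|h\|_s$ and $\|h_i\|_0\le C(\|h\|_0\|h\|_s)^{1/2}$. The equivalence of norms completes the proof. ■

*Proof of Theorem 1(b).* Let $f\in E$ and $f'=f-Pf$. Identify each ellipsoid $Q\subset Y$ with $\mathbb S^d$, and apply Lemma 6 to $f'|_Q$. This gives

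$$f'=1_{M\setminus Y}f'+\sum_{Q,i}B_{Q,i}h_{Q,i},\qquad B_{Q,i}h=1_Qh-(\det\gamma_i)(1_Qh)\circ\gamma_i^{-1}.$$

By Proposition 1, multiplication by $1_{M\setminus Y}$ and all the $B_{Q,i}$ are absorbable. Replace each by an exact operator satisfying (3). For $\eta\le1$, the total error has norm at most $(C\varepsilon+C_\varepsilon\eta^{1/2})\|f\|_s$. Choose $\varepsilon$, and then $\eta$, so that the factor is at most $1/2$.

The exact operators used do not depend on $f$. So there is a fixed family $A_1,\dots,A_m$ such that every $f\in E$ equals $\sum g_i\circ A_i+f_1$ on $X$, with $\|g_i\|_s\le C\|f\|_s$, $f_1\in E$ and $\|f_1\|_s\le\frac12\|f\|_s$. Repeat the construction with $f_1$, and sum the resulting series. ■

## 7. Obstructions and the Number of Terms

If all targets in $C^s$ have a representation (2) with fixed $A_i$ and with $g_i\in C^s$, then the open mapping theorem provides one with $\|g_i\|_s\le C\|f\|_s$. We use this repeatedly.

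*Proof of Theorem 2.* (i) Parametrize the ellipse affinely by $(\cos t,\sin t)$. Each $A_ix$ is an even function of $t-t_i$, for some $t_i$. If all targets were representable, we could write $\sin nt=\sum h_i(t)$, with $h_i$ even about $t_i$ and $\|h_i\|_s\le Cn^s$. The $n$-th Fourier coefficients of the $h_i$ would then be bounded independently of $n$. Hence

$$\pi=\sum_i\int_0^{2\pi}h_i(t)\sin nt\,dt=\sum_i\sin nt_i\int_0^{2\pi}h_i(t)\cos n(t-t_i)\,dt\le C\sum_i|\sin nt_i|. \tag{10}$$

By Dirichlet's theorem on simultaneous approximation, the right side is arbitrarily small for suitable $n\ge1$. This is a contradiction.

(ii) Identify the ellipsoid with $\mathbb S^d$. Each $A_i$ annihilates a direction in its $(d+1)$-plane, and so is invariant under a reflection $\sigma_i$. A linear solution of (2), preceded by a linear extension operator, would give bounded operators $R_i$ on $C(\mathbb S^d)$ with $\sum R_i=I$ and $(R_if)\circ\sigma_i=R_if$.

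Let $\mu_i^x$ be the measure representing $f\mapsto R_if(x)$. The countable group $\Gamma$ generated by the $\sigma_i$ acts freely on an invariant Borel set of full measure. On this set define the bounded Borel functions

$$a_i(x)=\sum_{\gamma\in\Gamma}(\det\gamma)\,\mu_i^x(\{\gamma x\}).$$

Since $\mu_i^{\sigma_ix}=\mu_i^x$, we have $a_i\circ\sigma_i=-a_i$, and so $\int a_i=0$. But $\sum_i\mu_i^x=\delta_x$ gives $\sum a_i=1$, a contradiction.

(iii) Choose a chart $u$ inside $X$ on which every $A_i|_M$ has constant rank. After shrinking it, there are a covector $\xi$ and $C^1$ vector fields $v_i$ tangent to the fibres of $A_i|_M$, with $\xi\cdot v_i=1$. Fix a smooth bump function $\varphi\ge0$ in this chart. Integration by parts along $v_i$ gives

$$\Big|\int\varphi(u)\cos(n\xi\cdot u)\,g(A_ix(u))\,du\Big|\le\frac Cn\|g\|_0,$$

first for smooth $g$ and then for all continuous $g$. Represent a target of norm at most one which equals $\cos(n\xi\cdot u)$ on $\operatorname{supp}\varphi$. We obtain $\int\varphi\cos^2(n\xi\cdot u)\,du\to0$, whereas the limit is $\frac12\int\varphi>0$. ■

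*Proof of Theorem 3.* Let $T_\theta:X\to X$ exchange the ends of the chords of direction $\theta$. It is an orientation-reversing involution, depending continuously on $\theta$. The continuous functions invariant under $T_\theta$ are exactly the continuous ridge functions constant along that direction.

As $\theta$ runs from $0$ to $\pi$, each point $T_\theta x$ goes once around $X$. So the rotation number of $T_\theta T_0$ takes every value. Choose two of the involutions, $T_1$ and $T_2$, whose product has irrational rotation number. This product has a unique invariant probability measure $\nu$, and $\nu$ has no atoms.

Suppose that all the $T_\theta$ preserve $\nu$. The continuous angle $t(x)=2\pi\nu([x_0,x])$ carries $\nu$ to the uniform measure and each $T_\theta$ to a reflection. Argument (10), applied to $\sin nt(x)$ with integration against $\nu$, then contradicts Theorem 1(a). So some $T_3$ does not preserve $\nu$, and $T_1,T_2,T_3$ have no common invariant probability measure.

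By the Hahn–Banach theorem there are continuous $h_i$ with $\sum_{i=1}^3(h_i-h_i\circ T_i)>0$. Adding constants, we may assume $h_i>0$. Put $h=\sum h_i$. Then $\sum h_i\circ T_i\le\lambda h$ for some $\lambda<1$. The operator $Kf=\sum(h_if/h)\circ T_i$ is therefore a contraction in the norm $\sup|f/h|$. With $u=\sum_{j\ge0}(-K)^jf$ we get

$$f=u+Ku=\sum_{i=1}^3\Big[\frac{h_iu}{h}+\Big(\frac{h_iu}{h}\Big)\circ T_i\Big].$$

The $i$-th bracket is invariant under $T_i$, so this is the required representation.

Finally, let $T_1,T_2$ correspond to any two directions. Each orientation-reversing word in them has exactly two fixed points. Choose $x_0$ fixed by no such word, and put $x_1=T_1x_0$, $x_2=T_2x_1$, and so on. No point of even index equals a point of odd index. So there is a continuous $f$ with $\|f\|_0=1$ and $\sum_{j<2n}(-1)^jf(x_j)=2n$. For a sum of two ridge functions, this alternating sum telescopes and is at most $2\|g_2\|_0$. For large $n$ this contradicts the uniform bound on the outer functions. ■

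## 8. Conclusions

For continuous targets on compact subsets of $d$-dimensional $C^2$ manifolds, the classification is complete. Finitely many fixed blocks of $d$ linear features give an exact representation unless $d=1$ and the input set contains an ellipse. A bounded linear rule for the outer functions exists exactly when the input set contains no ellipsoid. In particular, convex separability is not needed for integral representations of $C^2$ targets on regular $C^2$ arcs.

Two smoothness cases remain undecided: the exponent $s=d$, at which both estimates in Lemma 1 lose their gain, and positive integer exponents on sets containing an ellipsoid of dimension at least two. The maps $A_i$ are selected by compactness arguments. Apart from the count in Theorem 3, the proofs give no estimate of $m$ or $C$ in terms of the geometry of $X$.
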